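# A Sharp Asymptotic Approximation Threshold for Continuous Time Inventory Routing with Out-and-Back Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Continuous Time Inventory Routing Problem with Out-and-Back Routes (CIRP-OB), a limited fleet resupplies customers that consume a product at constant rates. Each trip serves one customer. The simplest lower bound on the cost, $L$, assumes that every trip carries a full load. We determine how far this bound can be improved in the worst case. Suppose that every customer can store at least $\rho$ vehicle loads, let $k=\lceil\rho\rceil$, and let

$$f(\rho)=\max\left\{\frac{2k}{\rho+k-1},\ \frac{k+1}{k}\right\}.$$

Every plan from which no trip can be dropped costs less than $f(\rho)L+2S$, where $S$ is the cost of one trip to each customer. For every rational $\rho>0$, the factor is tight with one vehicle and at most three customers. Moreover, it is strongly NP-hard to distinguish an optimal cost of at most $(1+\varepsilon)L$ from one of at least $(f(\rho)-\varepsilon)L$. This holds even when a feasible plan is supplied, all trips cost the same, and $S\le\varepsilon L$. Hence, unless P = NP and up to additive terms $O(S)$, no polynomial time lower bound has a better worst-case factor than $L$, and no polynomial time method of improving a plan has a better factor than dropping redundant trips. We also show, unconditionally, that the same gap remains after adding all single-customer valid inequalities. The constructions use travel costs that are not proportional to travel times.

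## 1 Introduction

Exact methods for inventory routing depend on good lower bounds. The most elementary bound divides each customer's net demand by the vehicle capacity and charges for that many trips. It can be inaccurate because vehicles are not always available when a tank has room for a full load. A busy fleet may have to deliver early, in small quantities, and therefore more often.

Lagos, Boland and Savelsbergh (2022) study a problem that isolates this effect, the Continuous Time Inventory Routing Problem with Out-and-Back Routes (CIRP-OB). They show that the linear relaxation of its time indexed formulation is at least the full-truckload bound, and is equal to it when the fleet is large. They conclude that the formulation needs strengthening. To that end they derive optimality preserving conditions and valid inequalities, which they embed in a Dynamic Discretization Discovery (DDD) algorithm. The inequalities are very effective in their experiments: of 81 instances with 20 customers, 69 are solved with them and 10 without them.

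This raises two questions. How weak can the full-truckload bound be? And how much of that weakness can a tractable strengthening remove? We answer both in the asymptotic sense familiar from bin packing, in which a constant number of trips per customer is disregarded. The answers depend only on the ratio $\rho$ of storage capacity to vehicle capacity, through the function $f$ defined in the abstract. Table 1 lists some of its values.

| $\rho$ | $1/2$ | $1$ | $3/2$ | $[5/3,\,2]$ | $[5/2,\,3]$ |
|---|---|---|---|---|---|
| $f(\rho)$ | $4$ | $2$ | $8/5$ | $3/2$ | $4/3$ |

Table 1: The threshold $f(\rho)$. For $\rho\le1$ it equals $2/\rho$.

Specifically, we

- prove that a customer that needs $D$ loads and can store $\rho$ loads is visited fewer than $f(\rho)D+2$ times in every plan without a redundant trip, and hence in every optimal plan (Theorem 1);

- construct single-vehicle instances showing that the factor $f(\rho)$ is tight for every rational $\rho>0$ (Theorem 2);

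- prove that, unless P = NP, no polynomial or pseudo-polynomial time algorithm achieves a smaller asymptotic factor, either for a plan or for a lower bound, even when it is given a feasible plan (Theorem 3 and Corollary 2); and

- show, without complexity assumptions, that the convex hulls of the individual customers' schedules leave the same worst-case gap (Theorem 4).

The upper bound holds for arbitrary travel costs. The lower bounds hold when all trips cost the same, so that the objective is the number of trips. We do not prove them for costs proportional to travel times.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 proves the upper bound. Section 5 gives the tight instances, and Section 6 builds the hardness results on them. Section 7 discusses what remains open. Three routine proofs are placed in Appendix A.

## 2 Literature Review

Inventory routing with continuous consumption originates in the distribution of industrial gases (Bell et al. 1983). Song and Savelsbergh (2007) develop lower bounds for it. Lagos et al. (2020) give time indexed models based on the DDD approach of Boland et al. (2017). The closest work to ours is Lagos et al. (2022). Besides the results mentioned above, they prove that finding a feasible CIRP-OB plan is strongly NP-hard. That result does not address the cost of plans once a feasible one is known. Later work on DDD treats hard storage constraints (Van Dyk and Koenemann 2023) and optimal refinement (Helber et al. 2026) in other network problems.

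Performance guarantees for direct deliveries are given by Gallego and Simchi-Levi (1990), Bertazzi (2008) and Li et al. (2010). These papers compare direct deliveries with policies that may combine customers on a route. Here direct deliveries are the only option, and the loss comes from competition for vehicle time.

That competition is related to pinwheel scheduling (Holte et al. 1989). Baller et al. (2020) tie the complexity of several inventory routing problems with easy routing to pinwheel scheduling. Bosman et al. (2017) study replenishment with fixed turnover times, where every visit fills the tank, and obtain a 2-approximation for the average tour length on trees. We know of no earlier tight ratio or approximation threshold for the CIRP-OB.

Several ingredients below are standard. Counting the visits needed in a time interval underlies the inequalities of Archetti et al. (2007), Coelho and Laporte (2014) and Lagos et al. (2022, Proposition 16). Deleting redundant visits is the idea behind Proposition 9 of the latter paper. For $\rho\le1$, our upper bound is essentially the folklore observation that two consecutive gaps in a minimal refilling schedule together exceed the life of a full tank. Using jobs with deadlines to delimit the bins of a 3-PARTITION instance follows Garey and Johnson (1979).

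## 3 The Continuous Time Inventory Routing Problem with Out-and-Back Routes

We use the model of Lagos et al. (2022). A depot has $m$ vehicles of capacity $Q$, and the planning horizon is $[0,H]$. Customer $i\in N$ has storage capacity $C_i$, usage rate $u_i>0$, initial inventory $I_i^0\le C_i$, travel time $\tau_i>0$ and travel cost $c_i>0$. We assume $Hu_i>I_i^0$, since other customers need no service.

A *trip* to $i$ costs $2c_i$ and contains a *visit* $[v,w]$, during which the vehicle is at the customer. In a visit, the vehicle makes finitely many instantaneous deliveries totaling at most $Q$. Waiting is free. The trip is *in progress* during $[v-\tau_i,w+\tau_i)\subseteq[0,H]$. Visits to the same customer are disjoint. A *feasible plan* assigns non-overlapping trips to each vehicle and keeps every inventory within $[0,C_i]$. The minimum cost is denoted by $\mathrm{OPT}$.

Define

$$\rho_i=\frac{C_i}{Q},\qquad P_i=\frac{Q}{u_i},\qquad D_i=\frac{Hu_i-I_i^0}{Q},\qquad L=\sum_{i\in N}2c_iD_i,\qquad S=\sum_{i\in N}2c_i .$$

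Thus one load lasts for time $P_i$, and $D_i$ loads are needed. The full-truckload bound $L\le\mathrm{OPT}$ is the bound of Lagos et al. (2022, Proposition 2).

If exactly $r$ visits to $i$ meet an open interval $(t,t')\subseteq[0,H]$, then the consumption in that interval comes from at most one full tank and $r$ loads. Hence

$$t'-t\le(\rho_i+r)P_i. \tag{1}$$

A *schedule* for customer $i$ is a chronological list of its visits $[v_1,w_1],\dots,[v_n,w_n]$. It is *feasible* if some choice of deliveries keeps the inventory within its limits. Put $w_0=(I_i^0-C_i)/u_i$ and $v_{n+1}=H$, and define the *slack*

$$s(a,b)=\rho_i+(b-a-1)-\frac{v_b-w_a}{P_i},\qquad 0\le a<b\le n+1 .$$

**Lemma 1.** *A schedule is feasible if and only if all its slacks are nonnegative. If each visit delivers as much as possible, the product available after $r$ visits lasts until time $E_r$, where*

$$E_0=I_i^0/u_i,\qquad E_r=\min\{E_{r-1}+P_i,\ w_r+\rho_iP_i\}. \tag{2}$$

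The proof is in Appendix A. We also use the following consequence. Suppose that the visits before visit $r$ keep the customer supplied until $v_r$. Then the whole schedule is feasible if

$$v_b-w_a\le(\rho_i+b-a-1)P_i\quad(r\le a<b),\qquad v_b-v_r\le(b-r)P_i\quad(r<b). \tag{3}$$

Indeed, for $a<r<b$ we have $s(a,b)=s(a,r)+(b-r)-(v_b-v_r)/P_i$.

The function $f$ enters through the next identity, which is also proved in Appendix A.

**Lemma 2.** *For every $\rho>0$,*

$$1-\frac1{f(\rho)}=\max_{j\in\{1,2,\dots\}}\ \frac1j\min\left\{1,\ \frac{j+1-\rho}{2}\right\}.$$

*In particular, $f$ is nonincreasing.*

## 4 An Optimality Preserving Bound on the Number of Visits

**Definition 1.** *A feasible plan is **irredundant** if no trip can be deleted without losing feasibility, even when the deliveries of the remaining trips are chosen anew.*

Every optimal plan is irredundant, because costs are positive. Any feasible plan can be made irredundant in time polynomial in its size, by testing deletions with Lemma 1.

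**Theorem 1.** *In an irredundant plan, each customer $i$ is visited fewer than $f(\rho_i)D_i+2$ times.*

*Proof.* Fix a customer with $n\ge1$ visits, omit its index, and put $\lambda=1-1/f(\rho)$. Say that a pair $(a,b)$ *covers* the indices strictly between $a$ and $b$. Deleting visit $r$ lowers by one the slack of each pair covering $r$ and leaves the other surviving pairs unchanged. By Lemma 1, each $r\in\{1,\dots,n\}$ is therefore covered by a pair with slack less than one.

Choose an inclusion-minimal family $(a_t,b_t)$, $t=1,\dots,J$, of such pairs that covers $\{1,\dots,n\}$. By minimality, it can be ordered so that

$$0=a_1<\dots<a_J,\qquad b_1<\dots<b_J=n+1.$$

Note that $s(0,n+1)=n-D$. If $J=1$, then $n<D+1$ and we are done. Assume $J\ge2$, so that $n\ge2$.

For $t<J$, the index $b_t$ is covered by a later pair, so $a_{t+1}<b_t$. For $1<t<J$, pair $t$ covers an index that neither neighbor covers, so

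$$j_t:=a_{t+1}-b_{t-1}+1\ge1.$$

The blocks $\{b_{t-1},\dots,a_{t+1}\}$, $1<t<J$, are disjoint and lie in $\{2,\dots,n-1\}$. Hence $\sum_{1<t<J}j_t\le n-2$.

Let $s_t=s(a_t,b_t)<1$. For $1\le t<J$, let $o_t=s(a_{t+1},b_t)\ge0$ be the slack of the overlap of two consecutive pairs, and put $o_0=o_J=0$. The slack $s(a,b)$ is a function of $b$ minus a function of $a$, so the following sum telescopes:

$$n-D=\sum_{t=1}^Js_t-\sum_{t=1}^{J-1}o_t=\sum_{t=1}^Jx_t,\qquad x_t:=s_t-\frac{o_{t-1}+o_t}{2}.$$

Each $x_t$ is less than one. For $1<t<J$, substituting the definition of the slack gives

$$o_{t-1}+o_t-s_t=\rho-j_t+\frac{w_{a_{t+1}}-v_{b_{t-1}}}{P}\ \ge\ \rho-j_t,$$

where the inequality uses $b_{t-1}\le a_{t+1}$. Thus $x_t\le(s_t+j_t-\rho)/2<(j_t+1-\rho)/2$. Lemma 2 now yields $x_t\le\lambda j_t$.

Summing, we obtain $n-D<2+\lambda(n-2)$, which rearranges to $n<f(\rho)D+2$. □

**Corollary 1.** *If $C_i\ge\rho Q$ for all $i\in N$, then every irredundant plan costs less than $f(\rho)L+2S$. In particular, every feasible instance of this kind satisfies*

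$$L\le\mathrm{OPT}<f(\rho)L+2S.$$

*Proof.* Multiply the bound of Theorem 1 by $2c_i$, sum over $i$, and use $f(\rho_i)\le f(\rho)$. □

Lagos et al. (2022, Section 6.2) bound the number of visits to $i$ by a constant $M_i$ that grows with the fleet size. By Theorem 1, it can be replaced by $\min\{M_i,\lceil f(\rho_i)D_i\rceil+1\}$ without excluding any optimal plan.

## 5 Instances That Force Partial Loads

From now on $Q=1$, the number $\rho>0$ is rational, and $k=\lceil\rho\rceil$.

The idea is easiest to see for $\rho=1$. A distant customer keeps the only vehicle busy with trips that last slightly more than $1/2$. A nearby customer, whose tank lasts one time unit, cannot wait through two such trips. It must therefore receive about half a load after each of them.

### 5.1 The Core Customers

Let $\delta\le\min\{1,\rho\}/16$ be a positive rational number. We distinguish two cases.

**Case I:** $f(\rho)=2k/(\rho+k-1)$. Put

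$$j=k,\qquad g=\frac{\rho+k-1}{2}+\delta,\qquad p=g+\delta .$$

Since $k-1<\rho$, we may take $\delta$ small enough that $p\le\rho$.

**Case II:** $f(\rho)=(k+1)/k>2k/(\rho+k-1)$. This inequality is equivalent to $k-\rho<(k-1)/(k+1)$. It implies $k\ge2$ and $(k-\rho)/k<1/6$. Put

$$j=k+1,\qquad g=\rho-\delta,\qquad h=\frac{k-\rho+3\delta}{k},\qquad p=g+kh+\delta=k+3\delta .$$

We take $\delta$ small enough that $h\le1/4$ and $kh+\delta\le1$.

In both cases, $j/p\to f(\rho)$ as $\delta\to0$.

Let $K$ be a positive integer, and let $\theta>0$ satisfy $(k+1)K\theta\le\delta$. The *core customers* are listed in Table 2. All of them start with full tanks.

| Customer | Round trip time $2\tau_i$ | Capacity $C_i$ | Time per load $P_i$ |
|---|---|---|---|
| each of $K$ *targets* | $\theta$ | $\rho$ | $1$ |
| $A$ | $g$ | $\rho+3$ | $p$ |
| $B$ (Case II only) | $h$ | $\rho$ | $1+1/(4\rho)$ |

Table 2: The core customers.

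A *cycle* is the following itinerary of duration $p$, with no waiting at customers:

1. make $k$ trips to each target;
2. in Case II, make $k$ consecutive trips to $B$ and then one more trip to each target;
3. stay at the depot until time $p-g$ of the cycle, and then make one trip to $A$.

The target trips and the idle time together take time $\delta$.

**Lemma 3.** *Let $0\le T\le\rho+\delta$, let $H-T$ be a positive multiple of $p$, and let one vehicle repeat the cycle from $T$ to $H$. The resulting schedules of $A$ and $B$ are feasible. So is the schedule of any target whose initial inventory and visits before $T$ keep it supplied until $T+\delta$.*

The proof is a verification of (3) and is given in Appendix A. The next lemma shows that a single vehicle cannot do much better than the cycle, even if it waits at customers. Put $\gamma=j(\rho+6)$.

**Lemma 4.** *Consider a feasible plan for any instance that contains the core customers. Let $W\subseteq[0,H]$ be an interval of length $\ell$ throughout which at most one trip to a core customer is in progress. Then each target has at least $(j/p)\ell-\gamma$ visits inside $W$.*

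*Proof.* By (1), at least $\ell/p-(\rho+3)$ trips to $A$ meet $W$, and all but at most two of them lie inside $W$. So there are at least $\ell/p-(\rho+6)$ pairs of consecutive trips to $A$ inside $W$. It suffices to show that each target is visited at least $j$ times between the two trips of such a pair.

Let $X$ be the open interval from the start of the first trip to the end of the second. Any visit to a target or to $B$ that meets $X$ belongs to a trip lying between these two.

In Case I, $|X|\ge2g>\rho+k-1$. By (1), at least $k$ visits to each target meet $X$.

In Case II, let $r$ be the number of trips to $B$ between the two trips. By (1),

$$2g+rh\le|X|\le(\rho+r)P_B.$$

Suppose $r\le k-1$. Since $h<P_B$, it follows that $2g+(k-1)h\le(\rho+k-1)P_B$. The left side equals $\rho+k+\delta-h>\rho+k-1/4$. The right side is less than $\rho+k-1/2$, because $\rho+k-1<2\rho$. This is a contradiction, so $r\ge k$. Hence $|X|\ge2g+kh>\rho+k$, and (1) gives at least $k+1$ visits to each target. □

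### 5.2 Tightness of the Upper Bound

**Theorem 2.** *For every rational $\rho>0$ and every $\varepsilon>0$, there is a feasible instance with one vehicle, full initial inventories and $C_i\ge\rho Q$ for all $i$, such that*

$$S\le\varepsilon L\qquad\text{and}\qquad\mathrm{OPT}\ge(f(\rho)-\varepsilon)L.$$

*The instance can be chosen either with equal travel costs or with at most three customers.*

*Proof.* Take only the core customers, with $H$ a multiple of $p$. Lemma 3 with $T=0$ gives feasibility. Let a trip to a target cost $1$, and let a trip to $A$ or $B$ cost $c$. Lemma 4 applies to the whole horizon, so

$$\mathrm{OPT}\ge K\left(\frac jpH-\gamma\right),\qquad K(H-\rho)\le L\le KH+c\left(\frac1p+1\right)H .$$

Choose $\delta$ small. Make $c/K$ small, either with $c=1$ or with $K=1$. Finally, take $H$ large. □

## 6 Limits of Tractable Bounds and Algorithms

Theorem 2 leaves open that a more elaborate bound could detect the forced partial loads. We now show that, unless P = NP, no efficiently computable bound does so in general.

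We reduce from the following problem. Given positive integers $z_1,\dots,z_\nu$ with sum $qd$, decide whether they can be split into $q$ groups of sum $d$. This problem contains 3-PARTITION, so it is NP-complete even when the numbers are written in unary (Garey and Johnson 1979).

**Theorem 3.** *Fix a rational $\rho>0$ and $\varepsilon>0$. From a unary instance of the partition problem, one can construct in polynomial time a CIRP-OB instance and a feasible plan for it with the following properties. The data are polynomially bounded, all travel costs are equal, $C_i\ge\rho Q$ for all $i$, and $S\le\varepsilon L$. Moreover,*

- *if a partition exists, then $\mathrm{OPT}\le(1+\varepsilon)L$;*
- *if no partition exists, then $\mathrm{OPT}\ge(f(\rho)-\varepsilon)L$.*

The reduction must turn a small packing failure into a loss over almost the whole horizon. It does so in three steps. A partition saves one trip to each target during a short opening phase. This saving releases many vehicles slightly earlier, just in time for each to complete one large job. Those large jobs would otherwise occupy $K$ vehicles for almost the whole horizon and leave a single vehicle for the core customers.

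### 6.1 The Construction

A *job* with length $\ell$ and latest start $\bar t$, where $\bar t+\ell\le H$, is a customer with

$$2\tau=\ell,\qquad C=\rho,\qquad u=\min\{1,\rho\}/H,\qquad I^0=u(\bar t+\ell/2).$$

Its first trip must start by time $\bar t$. Conversely, one trip without waiting that starts by $\bar t$ is enough: it delivers $uH-I^0\le1$, and the inventory never exceeds $uH\le\rho$. In any feasible plan, the *interval* of a job means the first $\ell$ time units of its first trip.

The constants $\delta$, $K$, $R\ge5$ and $\Gamma$, of which the last three are integers, will depend only on $\rho$ and $\varepsilon$. Put

$$y=\frac{\delta}{k+1},\qquad\mu=\frac{y}{qd+1},\qquad\theta=\frac{\mu}{K},\qquad e=\frac{\mu}{KR},\qquad m=KR+K+q+1,$$

$$t_0=\rho+y,\qquad T=t_0+e,\qquad t_1=t_0+\beta,\qquad H=T+(R+1)\beta ,$$

where $\beta$ is specified below. The customers are the core customers and the jobs in Table 3. Every trip costs $1$.

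| Job | Number | Length | Latest start |
|---|---|---|---|
| item $x$ | one for each $x=1,\dots,\nu$ | $z_x\mu$ | $y$ |
| gate | $1$ | $\rho-\mu$ | $y$ |
| lid | $q$ | $\rho$ | $d\mu$ |
| pad | $m-q-1$ | $t_0$ | $0$ |
| tick | $qy/e+m$ | $e$ | $t_0$ |
| block | $KR$ | $\beta$ | $T+(R-1)\beta$ |
| exit | $m-K-1$ | $H-t_1$ | $t_1$ |

Table 3: The jobs. The first five types are the *opening jobs*.

The number of customers, $n=|N|$, does not depend on $\beta$. We set $\beta=\Gamma np$ and take $\Gamma$ large enough that

$$\beta\ge\max\{1,\ \rho+\delta,\ K\delta+(KR+1)\rho,\ (KR+1)\gamma p/j\}. \tag{4}$$

Note that $y/e$ and $\mu/e$ are integers, that $y+\mu\le\delta<\rho$, and that $T\le\rho+\delta$. The items have total length $qd\mu=y-\mu$.

The number of customers and all data are bounded by a polynomial in $qd$, and the data have a common denominator of polynomial size. After a change of units, they are polynomially bounded integers.

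### 6.2 Two Delivery Plans

By (2), a target that is supplied until a visit at some time $v\ge\rho-\mu$ can then be kept supplied until

$$\min\{\rho+1,\ 2\rho-\mu\}\ \ge\ \rho+2\delta\ \ge\ T+\delta. \tag{5}$$

**Proposition 1.** *A feasible plan can be constructed in polynomial time, whether or not a partition exists.*

*Proof.* One vehicle performs all items, visits each target during $[y-\mu,y)$, and performs the gate. It then visits the targets again, in the same order, during $[t_0-\mu,t_0)$. The first visit fills the tank, since $y\le1$, and the second occurs exactly $\rho$ later. Thus (5) applies.

Each of $q$ other vehicles performs a lid from time $0$, followed by $y/e$ ticks. The remaining vehicles perform the pads. All vehicles are back at time $t_0$, and each then performs one of the $m$ remaining ticks.

From time $T$, the exits are performed by $m-K-1$ vehicles. Each of $K$ other vehicles performs $R$ consecutive blocks. The last vehicle repeats the cycle, which serves the core customers by Lemma 3. □

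Put $U=KH+(k+1)H/p+3n$. Each job has $D_i\le1$. Also $D_A\le H/p$, and $D_B\le kH/p$ because $p\le kP_B$. Therefore

$$K(H-\rho)\le L\le U. \tag{6}$$

**Proposition 2.** *If a partition exists, then $\mathrm{OPT}\le U$.*

*Proof.* Each of $q$ vehicles performs one group of items during $[0,d\mu)$, then a lid, and then ticks until $t_0$. One vehicle performs the gate from time $0$, visits each target once during $[\rho-\mu,\rho)$, and then performs ticks until $t_0$. Again (5) applies. The other vehicles perform the pads.

The time spent on ticks before $t_0$ is $q(y-d\mu)+y=qy+\mu$. Only $m-\mu/e=m-KR$ ticks remain. Hence $KR$ vehicles are free at $t_0$, and the other $K+q+1$ are free at $T$.

Each vehicle that is free at $t_0$ performs a block and starts an exit at $t_1$. Of the others, $q$ perform the remaining exits. One repeats the cycle with the target trips omitted, which serves $A$ and $B$. This leaves one vehicle for each target.

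Divide $[T,H)$ into $\lceil H-T\rceil$ slots of equal length $\pi\in[1/2,1]$. At the start of every slot, the vehicle drives to its target, waits there for $\max\{0,\pi-\rho\}$, and returns. The trip fits in the slot because $\theta\le\min\{\pi,\rho\}$. For these visits, and for the endpoint $H$, we have $v_b-v_a\le b-a$ and $v_b-w_a\le\rho+b-a-1$. Thus (3) holds.

The plan makes at most $K(H+2)$ trips to targets, at most $(k+1)H/p$ trips to $A$ and $B$, and one trip to each job. □

### 6.3 Instances Without a Partition

**Lemma 5.** *If no partition exists, then no feasible plan starts a block or an exit before time $T$.*

*Proof.* The intervals of the gate, the lids and the pads all contain time $y$. There are $m$ of them, one on each vehicle. Every item starts by $y$, so it precedes the gate or a lid on its vehicle.

If no item preceded the gate, the items would be distributed over the $q$ lid vehicles with total length at most $d\mu$ on each. This would be a partition. Hence some item precedes the gate, and the gate starts no earlier than $\mu$. It follows that the gate, lids and pads occupy all vehicles throughout $[y,\rho)$.

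Each target must be reached by time $\rho$, so it has a trip that ends by $y$. Its last such trip leaves the target by $y-\theta/2$. The next trip must therefore arrive by $y+\rho-\theta/2$, and the first $\theta$ time units of that trip end by $t_0$. Thus the targets use at least $2K\theta=2\mu$ units of vehicle time in $[0,T)$.

The intervals of all opening jobs also lie in $[0,T)$. The vehicle time accounted for is

$$2\mu+(y-\mu)+(\rho-\mu)+q\rho+(m-q-1)t_0+(qy+me)=mT .$$

No vehicle time is left for a block or an exit. □

**Proposition 3.** *If no partition exists, then*

$$\mathrm{OPT}\ge\frac jp\cdot\frac{R-4}{R+2}\cdot KH.$$

*Proof.* Consider a feasible plan, and let $\Omega=[t_1,T+R\beta)$. Its length is $(R-1)\beta+e$. By Lemma 5, each exit starts in $[T,t_1]$. An exit has length $R\beta+e$, so its interval contains $\Omega$. Only $K+1$ vehicles are available for other work during $\Omega$.

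By Lemma 5, every block interval ends at or after $T+\beta>t_1$. It also ends by $T+R\beta$. A block interval not contained in $\Omega$ therefore contains $t_1$, and there are at most $K+1$ of these. Let $\phi(t)$ be the number of block intervals containing $t$. Then $\phi\le K+1$ on $\Omega$, and

$$\int_\Omega\phi\ \ge\ (KR-K-1)\beta .$$

Each of the sets $\{t\in\Omega:\phi(t)=K+1\}$ and $\{t\in\Omega:\phi(t)\ge K\}$ is a union of at most $KR+1$ disjoint intervals. No target is visited during an interval of the first set, so by (1) each such interval has length at most $\rho$. Consequently,

$$
\begin{aligned}
|\{t\in\Omega:\phi(t)<K\}|&\le\int_\Omega\bigl(K-\min\{\phi,K\}\bigr)\\
&\le K|\Omega|-(KR-K-1)\beta+(KR+1)\rho\\
&=\beta+Ke+(KR+1)\rho\ \le\ 2\beta,
\end{aligned}
$$

where the last step uses (4). So the second set has measure at least $(R-3)\beta$.

On the second set, at most one trip to a core customer is in progress at any time. Apply Lemma 4 to each of its intervals. By (4), every target receives at least

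$$\frac jp(R-3)\beta-(KR+1)\gamma\ \ge\ \frac jp(R-4)\beta$$

visits. The claim follows from $H\le(R+2)\beta$. □

### 6.4 The Approximation Threshold

*Proof of Theorem 3.* Choose $\delta$ so that $j/p$ is close to $f(\rho)$. Next choose $K$ and $R$ so that $(k+1)/(pK)$ is small and $(R-4)/(R+2)$ is close to one. Finally choose $\Gamma$ large.

Since $H\ge\Gamma np$, the ratios $n/H$ and $\rho/H$ are then small, uniformly over all partition instances. By (6), the ratios $U/L$ and $KH/L$ can thus be made as close to one as desired. Likewise, $S/L=n/L$ can be made as small as desired. Propositions 1–3 complete the proof. □

**Corollary 2.** *Fix a rational $\rho>0$, a factor $\alpha$ with $1\le\alpha<f(\rho)$, and a constant $\kappa\ge0$. Consider instances with equal travel costs and $C_i\ge\rho Q$ for all $i$, each given together with a feasible plan. Unless P = NP, no polynomial or pseudo-polynomial time algorithm accomplishes either of the following on all such inputs:*

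1. *find a feasible plan of cost at most $\alpha\,\mathrm{OPT}+\kappa S$;*
2. *find a number $\mathrm{LB}$ with $\mathrm{LB}\le\mathrm{OPT}\le\alpha\,\mathrm{LB}+\kappa S$.*

*With $\alpha=f(\rho)$ and $\kappa=2$, both tasks can be done in polynomial time for arbitrary travel costs.*

*Proof.* We may increase $\alpha$ and $\kappa$ slightly to make them rational. Choose a rational $\varepsilon>0$ with $\alpha(1+\varepsilon)+\kappa\varepsilon<f(\rho)-\varepsilon$. Either algorithm yields a number between $\mathrm{OPT}$ and $\alpha\,\mathrm{OPT}+\kappa S$, namely the cost of its plan or $\alpha\,\mathrm{LB}+\kappa S$. On the instances of Theorem 3, this number is less than $(f(\rho)-\varepsilon)L$ exactly when a partition exists.

For the last statement, make the given plan irredundant, take $\mathrm{LB}=L$, and apply Corollary 1. □

### 6.5 Single-Customer Valid Inequalities

The optimality preserving conditions and valid inequalities of Lagos et al. (2022) each concern one customer at a time. For linear inequalities of this kind, no complexity assumption is needed.

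Call a feasible schedule *minimal* if no visit can be deleted or replaced by a proper subinterval. Every feasible schedule can be reduced to a minimal one by these operations: first minimize the number of visits, and then minimize the total waiting time, which is a linear program by Lemma 1. If $\rho_i\ge1$, a minimal schedule has no waiting, since shrinking visit $r$ to the instant $\min\{w_r,E_{r-1}\}$ leaves (2) unchanged.

**Definition 2.** *Choose for each customer a finitely supported probability distribution over its minimal schedules, such that the expected number of trips in progress is at most $m$ at every time. The **single-customer hull bound** $L^*$ is the infimum of the expected cost over all such choices.*

Clearly $L\le L^*\le\mathrm{OPT}$. In the time indexed formulation, customers are linked only by the vehicle balance at the depot. Averaging therefore turns any choice in Definition 2 into a solution of the linear relaxation, on any exact time-expanded network that contains the times used. This solution satisfies every linear inequality that is valid for the minimal schedules of one customer. The visit inequalities of Lagos et al. (2022, Proposition 16) are examples.

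**Theorem 4.** *For every rational $\rho>0$ and every $\varepsilon>0$, there is a feasible instance with equal travel costs and $C_i\ge\rho Q$ for all $i$, such that*

$$S\le\varepsilon L,\qquad L^*\le(1+\varepsilon)L,\qquad\mathrm{OPT}\ge(f(\rho)-\varepsilon)L .$$

*Proof.* Apply the construction of Section 6.1 with $q=2$, $d=30$ and the numbers

$$15,\ 10,\ 10,\ 6,\ 6,\ 6,\ 6,\ 1.$$

The sizes $15$, $10$ and $6$ are borrowed from a classical cutting stock example (Fieldhouse 1990). No partition exists. By parity, the group containing $15$ would also contain $1$, and $14$ is not a sum of tens and sixes. Theorem 3 gives feasibility and the bounds on $S$ and $\mathrm{OPT}$.

Every $z_x$ divides $30$. Start item $x$ at a uniformly random multiple of $z_x\mu$ in $[0,30\mu)$. At each time of this interval, the item is in progress with probability $z_x/30$. The items thus use exactly two vehicles in expectation, as they would under a partition.

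Schedule all other customers as in Proposition 2, and reduce each schedule to a minimal one. The expected number of trips in progress never exceeds $m$, and the expected cost is at most $U\le(1+\varepsilon)L$. □

## 7 Discussion and Future Research

When every tank holds at least $\rho$ loads, the full-truckload bound can be too low by the asymptotic factor $f(\rho)$, and by no more. Single-customer inequalities do not reduce this worst-case factor. Unless P = NP, neither does any other efficiently computable bound. The same factor is the limit for efficiently improving a given plan.

These results are consistent with the computational success of the DDD algorithm. That algorithm solves integer programs and is not claimed to run in polynomial time. In addition, its main test instances need few visits per customer, so the term $2S$ is significant for them. Theorem 1 still applies to those instances, and its effect on running times could be tested.

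Two questions remain open. First, the fleet in Theorem 3 grows with the input. The ratio $f(\rho)$ is already tight for one vehicle, but we do not know whether it is also the computational threshold for a fixed fleet. Second, our constructions rely on distant customers that use most of the vehicle time while contributing little to the cost. When costs are proportional to travel times, as in the experiments of Lagos et al. (2022), Corollary 1 remains valid but the best factor may be smaller.

## Appendix A - Mathematical Proofs

*Proof of Lemma 1.* Omit the customer index. Given feasible deliveries, let $F_r$ be the initial inventory plus the quantity delivered in the first $r$ visits, divided by $u$. The storage capacity gives $F_r\le w_r+\rho P$, also for $r=0$. The vehicle capacity gives $F_r\le F_{r-1}+P$. The absence of stockouts gives $v_{r+1}\le F_r$. Hence, for $a<b$,

$$v_b\le F_{b-1}\le F_a+(b-a-1)P\le w_a+(\rho+b-a-1)P,$$

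so $s(a,b)\ge0$.

Conversely, suppose that all slacks are nonnegative, and define $E_r$ by (2). Unrolling the recursion gives

$$E_r=\min_{0\le a\le r}\{w_a+(\rho+r-a)P\}\ge v_{r+1}.$$

Since $E_{r-1}\le w_{r-1}+\rho P\le v_r+\rho P$, we also have $0\le E_r-E_{r-1}\le P$.

In visit $r$, choose finitely many delivery times that include $v_r$ and $w_r$, with consecutive times at most $\rho P$ apart. At each such time $t$, deliver enough to make the inventory last until $\min\{E_r,t+\rho P\}$. The inventory never exceeds $C$. It does not become negative, because $E_r\ge v_{r+1}\ge w_r$. The visit delivers $u(E_r-E_{r-1})\le Q$ in total, which is the most that the two capacity constraints allow. □

*Proof of Lemma 2.* For $j\ge k+1$ we have $j+1-\rho\ge2$. The term is then $1/j$, which is largest at $j=k+1$.

For $j\le k$ we have $j+1-\rho<2$, and the term is $\frac12-\frac{\rho-1}{2j}$. This is largest at $j=k$: it is nondecreasing in $j$ if $\rho\ge1$, and $k=1$ otherwise. The maximum is therefore

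$$\max\left\{\frac1{k+1},\ \frac{k+1-\rho}{2k}\right\}=1-\frac1{f(\rho)}.$$

Every term is nonincreasing in $\rho$, and hence so is $f$. □

*Proof of Lemma 3.* We first check that no customer runs out before its first visit in a cycle. Each target is reached by $T+\delta$. Customer $A$ is reached by $T+p\le3p$, since $2p\ge\rho+\delta$, and its tank lasts $(\rho+3)p$. Customer $B$ is reached by $T+\delta+h/2\le\rho+2\delta+1/8\le\rho+1/4$, and its tank lasts $\rho P_B=\rho+1/4$.

It remains to verify (3), with $r$ the first visit in a cycle. We may continue the cycles beyond $H$, because replacing the endpoint $H$ by the next arrival time only strengthens (3).

Let $j_i$ be the number of visits to $i$ in one cycle. For each core customer, $p\le j_iP_i$. For $B$, this follows from $3\delta\le1/4\le k/(4\rho)$. Increasing $b$ by $j_i$ adds $p$ to the left sides in (3) and $j_iP_i$ to the right sides. So it suffices to check the first inequality for $b-a\le j_i$ and the second for visits within the first cycle.

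*Customer $A$.* Consecutive visits are $p=P_A$ apart, and $\rho_A\ge1$.

*Customer $B$.* For $1\le b-a\le k$,

$$v_b-v_a\le p-\bigl(k-(b-a)\bigr)h=\rho+(b-a)h\le(\rho+b-a-1)P_B,$$

since $h\le1/4$. Within a cycle, consecutive visits are $h\le P_B$ apart.

*A target in Case I.* For $b-a\le k$, we have $v_b-v_a\le p\le\rho$. The visits in one cycle span at most $\delta\le1$.

*A target in Case II.* The visits in one cycle span at most $kh+\delta\le1\le\rho$. The gap between the last visit of one cycle and the first visit of the next is at most $g+\delta=\rho$. Finally, for $2\le b-a\le k+1$, we have $v_b-v_a\le p=\rho+kh\le\rho+1$. □
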